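# Hessian Riemannian Flow for Multi-Population Wardrop Equilibrium Beyond Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropic Hessian Riemannian flow for multi-population traffic equilibria with a bounded admissible set. The flow is known to converge for strictly monotone costs, but population-specific costs of a shared load are typically not monotone. We prove that the same flow approaches the equilibrium set, with convergent loads, under a weaker condition that disregards exchanges of routes between populations. In particular, the cost may be a common continuous $\mu$-strongly monotone function of the load plus any population-specific $\varepsilon$-Lipschitz function of the load, provided $\chi\varepsilon<\mu$. Here $\chi$ is a condition number of the network. This threshold is sharp for convergence to a unique load when signed inflows and road restrictions may vary. For Lipschitz costs below the threshold, convergence is exponential for almost all tolls. On nearly parallel networks, we prove convergence of the loads for strictly increasing affine edge costs with no bound on their heterogeneity.

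## I. Introduction

Cars and trucks share the same roads, but congestion does not cost them the same. A queue on a hill may be a small delay for a car and a large fuel expense for a truck. A multi-population Wardrop equilibrium is a traffic pattern in which every population uses only the routes that are cheapest by its own standard.

Bakaryan, Aoun, de Lima Ribeiro, Hovakimyan and Gomes [1] compute such equilibria with a Hessian Riemannian flow (HRF), building on [2], [3]. Their main theorem gives global convergence for locally Lipschitz, strictly monotone costs. Strict monotonicity is a strong requirement here. If costs depend on total loads, two populations can exchange routes without changing any cost. If their sensitivities to the load also differ, however slightly, even plain monotonicity typically fails.

Without monotonicity, both uniqueness and computation become difficult. Milchtaich [5] showed that nearly parallel networks and their series compositions are the two-terminal networks on which equilibrium loads are always unique; see also [6]. On general networks, computing an equilibrium with population-specific affine costs is PPAD-complete [7]. Marcotte and Wynter [4] treat a class of non-monotone costs with a hierarchical structure, using a decomposition algorithm.

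The global convergence results that we know for the HRF and related mirror dynamics rely on monotonicity [8], variational stability [9], monotonicity after weighting the players [10], or a potential (see, e.g., [11]). The first three provide a *Minty point*: a fixed flow whose Bregman divergence from the trajectory, possibly weighted, never increases. Discounted dynamics tolerate some loss of monotonicity, but they converge to perturbed equilibria [12]. The closest work on heterogeneous routing is that of Cianfanelli and Como [13], [14], who describe stability in these games as largely open. They prove that a different system, the logit dynamics, converges to a perturbed equilibrium on series compositions of parallel networks.

We keep the flow of [1] unchanged and obtain exact equilibria for costs that may have neither a potential nor a Minty point. For bounded admissible sets, our contributions are the following.

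- We replace strict monotonicity by *strict monotonicity modulo exchanges* and drop the Lipschitz assumption. On every network, the load then converges and the flow approaches the equilibrium set (Theorem 2). This contains the main theorem of [1].
- We deduce the threshold $\chi\varepsilon<\mu$ for nonlinear costs and a finite test for affine costs. Both are sharp for convergence to a unique load when road restrictions, signed inflows, tolls and common monotone costs may vary (Theorem 3).
- On nearly parallel networks, we remove the threshold for strictly increasing affine edge costs, and for a class of nonlinear ones (Theorem 4).

Section II describes the model and the new condition. Section III proves the convergence and sharpness results. Section IV works out three scenarios, and Section V concludes.

## II. Multi-Population Wardrop Model

The model consists of the following data.

- A directed graph $G$ has $n$ edges and $m$ vertices, some of which are exits. Parallel edges are allowed.
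- Population $r\in\{1,\dots,P\}$ uses a subgraph $G_r$. Its flow $\jmath^r\ge0$ obeys Kirchhoff's law $K_r\jmath^r=B^r$. Here $K_r$ is the incidence matrix of $G_r$ with exit rows and redundant rows removed. Negative inflows, which describe trips ending at a vertex, are allowed.
- We stack the flows into $J\in\mathbb R^N$ and set $K=\operatorname{diag}(K_r)$. As in [1], the admissible set $\mathcal A=\{J\ge0:KJ=B\}$ is taken to be **bounded and to contain a positive vector**.
- The *load* is $x=WJ\in X:=W\mathcal A$ for a fixed matrix $W$. The main example is the *total load* $x_k=\sum_r\jmath^r_k$, with flows measured in car equivalents.
- The stacked cost is $C(J)=(c^1,\dots,c^P)=\Phi(WJ)$, where $\Phi:X\to\mathbb R^N$ is continuous. The choice $W=\mathrm{Id}$ covers every continuous cost.

Norms are Euclidean unless marked otherwise.

**Definition 1.** A flow $J^*\in\mathcal A$ is a *Wardrop equilibrium* if $\langle C(J^*),J^*-I\rangle\le0$ for all $I\in\mathcal A$.

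An equilibrium exists because $C$ is continuous and $\mathcal A$ is compact and convex [15, Theorem 3.1].

Let $\mathcal Z=\ker K$ be the space of *circulations*, and let $\mathcal Z_S$ consist of those supported in a set $S$ of coordinates. We write $z\sqsubseteq d$ if each $z_i$ lies between $0$ and $d_i$.

**Definition 2.** An *exchange* is an element of $\mathcal N=\mathcal Z\cap\ker W$. A circulation $d$ is *irreducible* if no nonzero exchange satisfies $z\sqsubseteq d$. It is *basic* if $W$ is injective on $\mathcal Z_{\operatorname{supp}d}$. We set
$$\chi=\sup\{\|d\|/\|Wd\|:\ d\ne0\text{ irreducible}\},$$
with $\chi=0$ if there is no such $d$.

Basic circulations are irreducible. The number $\chi$ depends only on $K$ and $W$. It is a version of the Dikin–Stewart–Todd condition number [16], [17], and the next lemma uses the standard sign-pattern argument behind that number.

**Lemma 1.**

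(a) For every $v\in\mathcal Z$ there is an irreducible $d\sqsubseteq v$ with $Wd=Wv$.

(b) Every irreducible $d$ is a convex combination of basic circulations with load $Wd$.

(c) $\chi$ is finite. If it is positive, it is attained at a basic circulation.

*Proof.* (a) Choose an exchange $z\sqsubseteq v$ of maximal $\ell^1$ norm and take $d=v-z$.

(b) Consider the polyhedron of circulations $v$ with $Wv=Wd$, $\operatorname{supp}v\subset\operatorname{supp}d$ and $v_id_i\ge0$ for all $i$. A nonzero recession direction would, after scaling, be an exchange $z\sqsubseteq d$. Hence the polyhedron is bounded. Each vertex $v$ is basic, since otherwise we could move from $v$ in both directions along an exchange supported in $\operatorname{supp}v$.

(c) The basic circulations form a finite union of subspaces $\mathcal Z_S$ on which $W$ is injective. Now use (b) and convexity of the norm. ∎

Our hypothesis is a quadratic constraint in the spirit of robust control [18], imposed only along irreducible circulations.

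**Definition 3.** The cost is *strictly monotone modulo exchanges* if
$$\Phi(x)=W^Tf(x)+Ax+L\varphi(x)+b \tag{1}$$
for continuous maps $f,\varphi$, matrices $A,L$ and a toll vector $b\in\mathbb R^N$ such that
$$\langle AWd,d\rangle\ge\tfrac14\|L^Td\|^2\quad\text{for all irreducible }d, \tag{2}$$
and, for all distinct $x,x'\in X$,
$$\omega(x,x'):=\langle f(x)-f(x'),x-x'\rangle-\|\varphi(x)-\varphi(x')\|^2>0. \tag{3}$$

Every continuous strictly monotone cost qualifies: take $W=\mathrm{Id}$, $f=C$, and all other terms zero. Corollary 1 gives non-monotone examples.

Completing the square in (2) shows that, for irreducible $d$ and arbitrary vectors $\xi,\zeta$,
$$\langle W^T\xi+AWd+L\zeta,\,d\rangle\ge\langle\xi,Wd\rangle-\|\zeta\|^2. \tag{4}$$
In particular,
$$\langle\Phi(x)-\Phi(x'),d\rangle\ge\omega(x,x')\quad\text{if $d$ is irreducible and }Wd=x-x'. \tag{5}$$

**Theorem 1.** If the cost is strictly monotone modulo exchanges, all Wardrop equilibria have the same load $x^*$.

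*Proof.* Let $J,J'$ be equilibria and let $d\sqsubseteq J-J'$ be a circulation. Both $J-d$ and $J'+d$ are admissible. Using them in Definition 1 gives
$$\langle C(J)-C(J'),d\rangle\le0. \tag{6}$$
Choose $d$ by Lemma 1(a). Then (5) and (3) force $WJ=WJ'$. ∎

## III. Multi-Population Wardrop Solver

Let $H=H(J)=\operatorname{diag}(1/J_i)$ be the Hessian of $\sum_iJ_i\log J_i$. In stacked form, the flow of [1] is
$$\dot J=-M(J)C(J),\qquad J(0)=J_0\in\mathcal A,\quad J_0>0, \tag{7}$$
where $M=H^{-1}-H^{-1}K^T(KH^{-1}K^T)^{-1}KH^{-1}$. Equivalently,
$$\dot J\in\mathcal Z,\qquad \tfrac{d}{dt}\log J+C(J)\perp\mathcal Z. \tag{8}$$
We first derive properties of this flow that hold for every continuous cost, and then bring in Definition 3.

### A. Problem Reformulation

A bar denotes a running average along the trajectory, so that $\bar C(t)=\frac1t\int_0^tC(J(s))\,ds$. The letter $\kappa$ denotes positive constants independent of time. Define
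$$D(I,J)=\sum_i\Big(I_i\log\frac{I_i}{J_i}-I_i+J_i\Big),\qquad R=\max_{I\in\mathcal A}D(I,J_0),$$
$$F_t(I)=t\langle\bar C(t),I\rangle+D(I,J_0).$$

**Lemma 2.** Problem (7) has a solution. Every solution extends to $[0,\infty)$, stays positive and admissible, and is Lipschitz in time. For $v\in\mathcal Z$ and $I\in\mathcal A$,
$$\langle\log J-\log J_0,v\rangle=-t\langle\bar C,v\rangle, \tag{9}$$
$$\tfrac{d}{dt}D(I,J)=-\langle C,J-I\rangle, \tag{10}$$
$$F_t(I)-F_t(J(t))=D(I,J(t)). \tag{11}$$

*Proof.* The vector field is continuous and tangent to $\{KJ=B\}$, so Peano's theorem gives local solutions. Identities (9) and (10) follow from (8). Identity (11) follows from (9) and
$$D(I,J_0)-D(J,J_0)-D(I,J)=\langle\log J-\log J_0,I-J\rangle.$$
By (10), $D(J_0,J(t))$ is bounded on bounded time intervals. On such intervals the coordinates of $J$ therefore stay away from zero, and the solution extends. Finally, $0\preceq M\preceq H^{-1}$, so $\dot J$ is bounded. ∎

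The usual convergence proof compares $J(t)$ with a fixed equilibrium. We compare it instead with its entropic projection [19] onto the flows with a prescribed load.

**Lemma 3.** Let $J\in\mathcal A$ be positive and let $u\in X$. Let $\Pi(u,J)$ be the unique minimizer of $D(\cdot,J)$ on $\{I\in\mathcal A:WI=u\}$. Then $J-\Pi(u,J)$ is irreducible.

*Proof.* Suppose that $z\sqsubseteq J-\Pi$ is a nonzero exchange. Then $\Pi+z$ is admissible and has load $u$. Each changed coordinate has moved toward the corresponding coordinate of $J$ without passing it. Thus $D(\Pi+z,J)<D(\Pi,J)$, a contradiction. ∎

The key estimate uses the running average $\bar x(t)$ as the prescribed load.

**Lemma 4.** Let $d(t)=J(t)-\Pi(\bar x(t),J(t))$. For $T\ge1$,
$$\int_1^T\langle C-\bar C,d\rangle\,dt\le\kappa+R\log T.$$

*Proof.* Write $\Pi=\Pi(\bar x,J)$. The positive admissible flow $\bar J$ has load $\bar x$, and $s\log s$ has slope $-\infty$ at zero. Hence $\Pi>0$, and $\Pi$ is characterized by
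$$\Pi-\bar J\in\mathcal N,\qquad \log\Pi-\log J\perp\mathcal N.$$
Since $H(\Pi)$ is positive definite, the implicit function theorem shows that $\Pi$ is $C^1$ for $t>0$.

We have $W\dot\Pi=\dot{\bar x}=(x-\bar x)/t=Wd/t$. Therefore $\dot\Pi-d/t$ is an exchange. For $U=D(\Pi,J)$, equations (8) and (9) now give
$$\begin{aligned}\dot U&=\tfrac1t\langle\log\Pi-\log J,d\rangle-\langle C,d\rangle\\&=\tfrac1t\langle\log\Pi-\log J_0,J-\Pi\rangle-\langle C-\bar C,d\rangle.\end{aligned}$$
By convexity of $D(\cdot,J_0)$,
$$\langle\log\Pi-\log J_0,J-\Pi\rangle\le D(J,J_0)-D(\Pi,J_0)\le R.$$
Integrate and use $U\ge0$. ∎

The last lemma removes expensive routes once the average cost has settled. We use Rockafellar's conformal decomposition [21]. Call a nonzero vector of a subspace $\mathcal V\subset\mathbb R^N$ *elementary* if its support is minimal. There are finitely many elementary vectors up to scaling, and each $v\in\mathcal V$ is a sum of at most $N$ elementary vectors $v_l\sqsubseteq v$.

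**Lemma 5.** Suppose that $\bar C(t)\to C^*$ and that $J^*$ minimizes $\langle C^*,\cdot\rangle$ on $\mathcal A$. Let $\mathcal V\subset\mathcal Z$ be a subspace, and let $I(t)$ minimize $F_t$ on $\mathcal A\cap(J^*+\mathcal V)$. Then, for some $\gamma>0$,
$$0\le\langle C^*,I(t)-J^*\rangle\le\kappa e^{-\gamma t}.$$

*Proof.* Decompose $I(t)-J^*$ into at most $N$ terms $\alpha v\sqsubseteq I(t)-J^*$, where $\alpha>0$ and $v$ is elementary in $\mathcal V$ with $\|v\|_1=1$. It suffices to bound $\alpha$ when $\langle C^*,v\rangle>0$. There are finitely many such $v$. Hence there is $\gamma>0$ such that all of them satisfy $\langle\bar C(t),v\rangle\ge\gamma$ for large $t$.

The point $I(t)-\theta v$ is feasible for $0\le\theta\le\alpha$. The convex function $\theta\mapsto F_t(I(t)-\theta v)$ is minimal at $0$, so its derivative at $\alpha/2$ is nonnegative. The midpoint $I'=I(t)-\alpha v/2$ satisfies $\alpha|v_i|/2\le I'_i\le\kappa$. Thus
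$$\gamma t\le-\sum_{v_i\ne0}v_i\log\frac{I'_i}{J_{0,i}}\le\kappa+\max\{0,\log(1/\alpha)\}.$$
For large $t$, this gives $\alpha\le e^{\kappa-\gamma t}$. ∎

### B. Approach

The proof has two stages. Lemma 4 first yields convergence on average. Projection onto the equilibrium load then upgrades this to convergence of the load itself.

**Theorem 2 (main result).** Let the cost be strictly monotone modulo exchanges, and let $\mathcal E$ be the set of Wardrop equilibria.

(i) Every solution of (7) satisfies
$$WJ(t)\to x^*,\qquad \operatorname{dist}(J(t),\mathcal E)\to0.$$

(ii) If $\Phi$ is Lipschitz, then for Lebesgue-almost every $b$ in (1), $\mathcal E$ is a single point $J^*$. If also $\omega(x,x')\ge\mu_0\|x-x'\|^2$ with $\mu_0>0$, then for these $b$ every solution converges to $J^*$ exponentially.

For $W=\mathrm{Id}$, part (i) includes the main theorem of [1].

*Proof.* Fix $J^*\in\mathcal E$. Put $C^*=\Phi(x^*)$ and $g(I)=\langle C^*,I-J^*\rangle$, which is nonnegative on $\mathcal A$. By Theorem 1,
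$$\mathcal E=\{I\in\mathcal A:WI=x^*,\ g(I)=0\}. \tag{12}$$

*Step 1: a covariance bound.* For continuous vector functions $\xi,\zeta$ of time,
$$\int_0^T\langle\xi-\bar\xi,\zeta-\bar\zeta\rangle\,dt=\frac1{2T}\int_0^T\!\!\int_0^T\langle\xi(t)-\xi(s),\zeta(t)-\zeta(s)\rangle\,ds\,dt. \tag{13}$$
This is the continuous form of Welford's identity [20]. Both sides equal $\int_0^T\langle\xi,\zeta\rangle\,dt-T\langle\bar\xi(T),\bar\zeta(T)\rangle$, the left by differentiation in $T$ and the right by expansion.

The circulation $d(t)$ of Lemma 4 is irreducible and has load $x-\bar x$. Writing $f$ and $\varphi$ for their values along the trajectory, we have
$$C-\bar C=W^T(f-\bar f)+AWd+L(\varphi-\bar\varphi).$$
By (4),
$$\langle C-\bar C,d\rangle\ge\langle f-\bar f,x-\bar x\rangle-\|\varphi-\bar\varphi\|^2.$$
The right side is bounded on $(0,1]$. Lemma 4 and (13) therefore give
$$\frac1{T^2}\int_0^T\!\!\int_0^T\omega(x(t),x(s))\,ds\,dt\le\frac{\kappa+2R\log T}{T}. \tag{14}$$

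*Step 2: the average cost converges.* Let $\nu_T$ be the distribution of $J(t)$ for $t$ uniform on $[0,T]$. Let $\nu$ be a weak limit along a sequence $T\to\infty$. By (14),
$$\iint\omega(WJ,WJ')\,d\nu(J)\,d\nu(J')=0.$$
By (3), the load has a constant value $u$ on the support of $\nu$. The mean $\hat J$ of $\nu$ also has load $u$.

Integrating (10) gives $\int\langle C(J),J-I\rangle\,d\nu_T\le R/T$ for every $I\in\mathcal A$. In the limit, $\langle\Phi(u),\hat J-I\rangle\le0$. So $\hat J$ is an equilibrium and $u=x^*$. Since $\mathcal A$ is compact and $\nu$ was an arbitrary limit, $\bar C(t)\to C^*$.

*Step 3: the load converges.* Let $\Pi^*(t)=\Pi(x^*,J(t))$. By (11), $J(t)$ minimizes $F_t$ on $\mathcal A$, and $\Pi^*(t)$ minimizes it on $\mathcal A\cap(J^*+\mathcal N)$. Lemma 5 gives
$$g(J(t))+g(\Pi^*(t))\le\kappa e^{-\gamma t}. \tag{15}$$

The function $U^*(t)=D(\Pi^*(t),J(t))$ is the minimum of $D(I,J(t))$ over a fixed compact set. The minimizer is unique, and the derivative (10) is jointly continuous in $(I,t)$. By Danskin's envelope theorem [22], $\dot U^*$ is that derivative evaluated at the minimizer. Using Lemma 3 and (5), we obtain
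$$\begin{aligned}\dot U^*&=-\langle C-C^*,J-\Pi^*\rangle-g(J)+g(\Pi^*)\\&\le-\omega(x,x^*)+\kappa e^{-\gamma t}.\end{aligned}$$
Since $U^*\ge0$, the function $\omega(x(t),x^*)$ is integrable. It is nonnegative and uniformly continuous, so it tends to zero. Hence $x(t)\to x^*$. By (12) and (15), every limit point of $J(t)$ belongs to $\mathcal E$. This proves (i).

*Step 4: almost all tolls.* Write $C=C_0+b$. For a face $\mathcal F$ of $\mathcal A$, let $T_{\mathcal F}$ be its direction space. If $\mathcal F'$ is a proper face of $\mathcal F$, the set $T_{\mathcal F}^\perp-C_0(\mathcal F')$ is a Lipschitz image of a set of dimension at most $N-1$. It is therefore null. Take $b$ outside these finitely many sets.

Let $\mathcal F$ be the face on which $g=0$. Since $C^*\perp T_{\mathcal F}$, no equilibrium lies on a proper face of $\mathcal F$. Thus $T_{\mathcal F}=\mathcal Z_S$ with $S=\operatorname{supp}J^*$. If $\mathcal Z_S$ contained a nonzero exchange, moving $J^*$ along it would give, by (12), an equilibrium on a proper face. So $W$ is injective on $\mathcal Z_S$, and $\mathcal E=\{J^*\}$.

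Now assume $\omega(x,x')\ge\mu_0\|x-x'\|^2$, and put $\rho=\sum_{i\notin S}J_i$. Comparing values at the vertices of $\mathcal A$ gives $\rho\le\kappa g(J)$, so $\rho$ decays exponentially. Let $d$ be the orthogonal projection of $J-J^*$ onto $\mathcal Z_S$. It is basic. Moreover, $\|J-J^*-d\|\le\kappa\rho$, because $\mathcal Z_S$ is the kernel in $\mathcal Z$ of the restriction to coordinates outside $S$.

For $V=D(J^*,J)$, equations (10) and (4) then give
$$\dot V\le-\omega(x,x^*)+\kappa\rho\le-\mu_0\|x-x^*\|^2+\kappa\rho.$$
Since $J(t)\to J^*$ and $\|d\|\le\chi\|Wd\|$, for large $t$ we also have
$$V\le\kappa(\|J-J^*\|^2+\rho)\le\kappa(\|x-x^*\|^2+\rho).$$
Thus $\dot V\le-\gamma'V+\kappa\rho$ for some $\gamma'>0$, and $V$ decays exponentially. Finally, $\|J-J^*\|^2\le\kappa V$ because the entropy is strongly convex on bounded sets. ∎

### C. A Sharp Threshold

**Corollary 1.** The cost is strictly monotone modulo exchanges in each of the following cases.

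(a) $\Phi=W^Tc+\eta$, where the common cost $c$ is continuous, $\eta:X\to\mathbb R^N$ is $\varepsilon$-Lipschitz, and
$$\langle c(x)-c(x'),x-x'\rangle>\chi\varepsilon\|x-x'\|^2\qquad(x\ne x'). \tag{16}$$

(b) $\Phi(x)=A_0x+b$, and $\langle A_0Wd,d\rangle>0$ for all basic $d\neq0$.

The bound $\omega(x,x')\ge\mu_0\|x-x'\|^2$ holds for some $\mu_0>0$ in (b). It holds in (a) if $c$ is $\mu$-strongly monotone with $\mu>\chi\varepsilon$.

*Proof.* (a) If $\chi\varepsilon=0$, then $\eta$ is constant on $X$, and we take $f=c$ and $b=\eta$. Otherwise, put $\beta=\sqrt{2\varepsilon/\chi}$ and
$$A=\tfrac{\chi\varepsilon}2W^T,\quad L=\beta\,\mathrm{Id},\quad\varphi=\eta/\beta,\quad f(x)=c(x)-\tfrac{\chi\varepsilon}2x.$$
Then (2) is the inequality $\|d\|\le\chi\|Wd\|$. Also, $\omega$ is at least the left side of (16) minus its right side.

(b) The form is positive definite on finitely many subspaces. Hence $\langle A_0Wd,d\rangle\ge\mu_0\|Wd\|^2$ for basic $d$, with some $\mu_0>0$. At fixed load the left side is linear in $d$, so Lemma 1(b) extends the bound to irreducible $d$. Take $f(x)=\mu_0x$, $A=A_0-\mu_0W^T$, $L=0$ and $\varphi=0$. ∎

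A *variant* of the model is obtained by closing some edges to some populations and choosing new signed inflows that admit a positive flow. Closing edges deletes coordinates of $J$. The admissible set of a variant is again bounded, since its recession cone lies in that of $\mathcal A$.

**Theorem 3.**

(a) For a matrix $A_0$, the test in Corollary 1(b) is equivalent to the following property. In every variant, for every $b$ and every matrix $Q$ with $Q+Q^T\succeq0$, all solutions of (7) with cost $W^TQx+A_0x+b$ have one common limiting load.

(b) Let $\chi,\varepsilon>0$. There is a variant with the same $\chi$, and affine $c,\eta$ with $\eta$ $\varepsilon$-Lipschitz and equality in (16), for which (7) has rest points with different loads.

(c) Suppose, in (b), that every circulation has coordinate sum zero, as on parallel edges. Then two disjoint copies of that variant, which together have the same $\chi$, carry such costs for which (7) has a periodic orbit containing no equilibrium.

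*Proof.* (a) The test is preserved by passing to a variant and adding $W^TQx$. So it implies the property, by Theorem 2.

Conversely, let $d\ne0$ be basic with $\langle A_0\Delta,d\rangle\le0$, where $\Delta=Wd$. Keep only the coordinates in $S=\operatorname{supp}d$ and set $B=K|d|$, with absolute values taken coordinatewise. Since $W$ is injective on $\mathcal Z_S$, there is a vector $v$ with
$$\langle v,Wz\rangle=-\langle A_0\Delta,z\rangle\qquad(z\in\mathcal Z_S).$$
In particular, $\langle v,\Delta\rangle\ge0$. Define
$$Q=\frac{\langle v,\Delta\rangle\,\mathrm{Id}+v\Delta^T-\Delta v^T}{\|\Delta\|^2},\qquad b=-(W^TQ+A_0)W|d|.$$
Then $Q+Q^T\succeq0$ and $Q\Delta=v$. For $|s|<1$, the positive admissible flow $|d|+sd$ has cost $s(W^Tv+A_0\Delta)$, which is orthogonal to $\mathcal Z_S$. These flows are equilibria and rest points, and their loads differ.

(b) Choose a basic $d\ne0$ with $\|d\|=\chi\|\Delta\|$, and put
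$$\eta_0=-\varepsilon\,\frac{d\,\Delta^T}{\|d\|\,\|\Delta\|},\qquad A_0=\chi\varepsilon W^T+\eta_0.$$
Then $\langle A_0\Delta,d\rangle=0$, so the matrix $Q$ above is skew-symmetric. Take $c(x)=\chi\varepsilon x+Qx$ and $\eta(x)=\eta_0x+b$. Closing edges cannot increase $\chi$, and $d$ survives, so $\chi$ is unchanged.

(c) A circulation of the two copies is irreducible exactly when both its parts are. Hence $\chi$ is unchanged. Let $x^0=W|d|$, and choose $y$ with $\langle y,Wz\rangle=\langle\operatorname{sgn}d,z\rangle$ on $\mathcal Z_S$. Add to the common cost the map
$$(x^1,x^2)\mapsto\big(y\langle y,x^2-x^0\rangle,\ -y\langle y,x^1-x^0\rangle\big),$$
whose linear part is skew-symmetric. Consider the flows $(|d|+s_1d,\ |d|+s_2d)$. We have
$$\tfrac{d}{dt}\log(|d|+sd)=\dot s\,\frac{\operatorname{sgn}d-s\mathbf 1}{1-s^2},\qquad\mathbf 1\perp\mathcal Z_S.$$
Thus (8) holds when
$$\dot s_1=-\|d\|_1(1-s_1^2)s_2,\qquad\dot s_2=\|d\|_1(1-s_2^2)s_1.$$
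This system conserves $(1-s_1^2)(1-s_2^2)$, and its nonzero orbits in $(-1,1)^2$ are closed curves. A positive equilibrium is a rest point, so these curves contain no equilibrium. ∎

### D. Nearly Parallel Networks

The costs in Theorem 3 may couple different edges. When each edge cost depends only on its own load, the topology can make a threshold unnecessary.

Merge the exits of $G$ into one vertex and ignore directions. Adapting [5], [6], we call $G$ *nearly parallel* if each block of this graph is a single edge or a union of internally disjoint paths between two vertices. We call these paths *branches* and the two vertices *poles*.

**Theorem 4.** Let $G$ be nearly parallel, let $x$ be the total load, and let
$$c^r_k=a^r_k\,\tau_k(x_k)+b^r_k$$
with arbitrary $a^r_k>0$ and $b^r_k\in\mathbb R$. Assume that $\tau_k\in C^1[0,\infty)$, that $\tau_k'>0$ on $(0,\infty)$, and that $\tau_k$ is affine if edge $k$ lies on a branch with several edges. Then the equilibrium load is unique, and the conclusion of Theorem 2(i) holds.

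Unlike for the logit dynamics [13], the loads do not obey a closed equation. We use a positive-excess Lyapunov function, as in [23], with graded thresholds reminiscent of Graf's partition [24].

*Proof.* Circulations split over the blocks, and flows on single-edge blocks are constant. Fix another block. Say that $r$ uses a branch $p$ if $p\subset G_r$, and discard the branches used by nobody. Let $q$ branches remain. Let $\sigma_k=\pm1$ record the direction of edge $k$ relative to the poles. For $k\in p$,
$$\jmath^r_k=\jmath^r_k(0)+\sigma_kz^r_p,\qquad\sum_pz^r_p=0.$$
Put $y_p=\sum_rz^r_p$. On a branch used by $r$, the signed cost has the form
$$\ell^r_p:=\sum_{k\in p}\sigma_kc^r_k=\alpha^r_p\psi_p(y_p)+\beta^r_p,\qquad\alpha^r_p>0.$$
Here $\psi_p(y)=\sigma_k\tau_k(x_k(0)+\sigma_ky)$ if $p=\{k\}$, and $\psi_p(y)=y$ otherwise. Each $\psi_p$ is $C^1$ and strictly increasing on a compact interval, and its derivative is positive at the values $y_p(t)$.

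*Uniqueness.* Suppose that equilibria $J,J'$ have different loads in this block. Then $\mathcal S=\{p:y_p>y'_p\}$ is nonempty, and some population has $\sum_{p\in\mathcal S}(z^r_p-z'^r_p)>0$. It therefore has branches $p\in\mathcal S$ and $p'\notin\mathcal S$ with $z^r_p>z'^r_p$ and $z^r_{p'}<z'^r_{p'}$. A small circulation $d$ of this population, along $p$ and back along $p'$, satisfies $d\sqsubseteq J-J'$ and $\langle C(J)-C(J'),d\rangle>0$. This contradicts (6).

*The equations.* Let $w^r_p=(\sum_{k\in p}1/\jmath^r_k)^{-1}$. By (8), $\dot z^r_p/w^r_p+\ell^r_p$ is the same on all branches used by $r$. With sums over those branches,
$$\dot z^r_p=-\sum_{p'}\pi^r_{pp'}(\ell^r_p-\ell^r_{p'}),\qquad\pi^r_{pp'}=\frac{w^r_pw^r_{p'}}{\sum_lw^r_l}\le\min_{k\in p\cup p'}\jmath^r_k. \tag{17}$$
Apply (9) to the cycle formed by $p$ and $p'$. It has at most $n$ edges, and flows are bounded above. Hence, for each fixed $\gamma>0$ and large $t$,
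$$|\bar\ell^r_p-\bar\ell^r_{p'}|\ge\gamma\quad\Longrightarrow\quad\pi^r_{pp'}\le\kappa e^{-\gamma t/n}. \tag{18}$$
Define $u_p(t)\in y_p([0,t])$ by $\psi_p(u_p)=\overline{\psi_p(y_p)}$. Then
$$\ell^r_p-\bar\ell^r_p=\alpha^r_p\big(\psi_p(y_p)-\psi_p(u_p)\big),\qquad\dot u_p=\frac{\psi_p(y_p)-\psi_p(u_p)}{t\,\psi_p'(u_p)}. \tag{19}$$

*The Lyapunov function.* Fix $\theta_1>0$. Using strict monotonicity and uniform continuity of the $\psi_p$, choose successively $\gamma_s>0$ and $\theta_{s+1}\in(0,\theta_s)$, for $s=1,\dots,q$, such that for all $r,p$,
$$\begin{aligned}y_p-u_p\ge\theta_s&\ \Longrightarrow\ \ell^r_p-\bar\ell^r_p\ge2\gamma_s,\\ y_p-u_p\le\theta_{s+1}&\ \Longrightarrow\ \ell^r_p-\bar\ell^r_p\le\gamma_s.\end{aligned}$$
Let $\gamma=\min_s\gamma_s$, and define
$$V(t)=\max_{\mathcal S}\Big[\sum_{p\in\mathcal S}(y_p-u_p)-\sum_{i=1}^{|\mathcal S|}\theta_i\Big]\ge0,$$
where $\mathcal S$ ranges over all sets of branches, including the empty set. This function is locally Lipschitz for $t>0$. Almost everywhere, its derivative equals that of any maximizing expression.

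Suppose that $V>0$, and let $\mathcal S$ be a maximizer, of size $s\ge1$. Removing or adding one branch shows that $y_p-u_p\ge\theta_s$ on $\mathcal S$ and $y_{p'}-u_{p'}\le\theta_{s+1}$ off $\mathcal S$. For such a pair, used by $r$,
$$\ell^r_p-\ell^r_{p'}\ge\bar\ell^r_p-\bar\ell^r_{p'}+\gamma.$$
So either the left side is nonnegative or (18) applies. When (17) is summed over $p\in\mathcal S$, the terms with $p'\in\mathcal S$ cancel. Therefore $\sum_{p\in\mathcal S}\dot y_p\le\kappa e^{-\gamma t/n}$.

By (19), $\dot u_p\ge\delta/t$ on $\mathcal S$ for a fixed $\delta>0$. Hence, for large $t$, we have $\dot V\le-\delta/(2t)$ almost everywhere on $\{V>0\}$. Thus $V$ eventually vanishes identically, and then $y_p-u_p\le\theta_1$ for all $p$.

Since $\theta_1$ is arbitrary and the poles can be interchanged, $y_p-u_p\to0$. By (19), applied in every block, $\langle C-\bar C,v\rangle\to0$ for every circulation $v$. By (11), $\langle\bar C,J-I\rangle\le R/t$ for all $I\in\mathcal A$. So every limit point of $J(t)$ is an equilibrium, and uniqueness of the load finishes the proof. ∎

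## IV. Examples

In all three scenarios, $x$ is the total load.

### A. Scenario 1: Cars and Trucks on Any Network

For two populations,
$$\chi\le1+\sqrt{mn/2}. \tag{20}$$
To prove this, merge the exits and let $\partial$ be the incidence matrix of the resulting graph. Let $d=(d^1,d^2)$ be irreducible, with both parts extended by zero, and put $\Delta=d^1+d^2$. Let $z$ be the vector of coordinatewise largest modulus with $z\sqsubseteq d^1$ and $z\sqsubseteq-d^2$. Then $v^1=d^1-z$ and $v^2=d^2+z$ satisfy $|v^1_k|+|v^2_k|=|\Delta_k|$.

A nonzero cycle flow $\zeta\sqsubseteq z$ would give an exchange $(\zeta,-\zeta)\sqsubseteq d$. Hence $z$ decomposes into flows along simple paths, of total value $\frac12\|\partial z\|_1$. Since $\partial z=-\partial v^1=\partial v^2$, this value is at most $\min_r\|v^r\|_1\le\frac12\|\Delta\|_1$. Thus $\|z\|\le\frac12\sqrt{mn}\,\|\Delta\|$. Now $\|d\|\le\|\Delta\|+\sqrt2\,\|z\|$ gives (20).

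Suppose that the car and truck costs are restrictions of continuous maps $c^1,c^2:X\to\mathbb R^n$. Let their mean be $\mu$-strongly monotone and their difference $\lambda$-Lipschitz. Corollary 1(a), with $\varepsilon=\lambda/\sqrt2$, shows that Theorem 2 applies whenever
$$\lambda\,(\sqrt2+\sqrt{mn})<2\mu.$$
The inflows, tolls and initial flow do not enter this inequality.

### B. Scenario 2: No Potential and No Minty Point

Let two populations share the same graph, and let $J^\circ$ be a positive admissible flow with load $x^\circ$. Take $c^r_k=a^r_k(x_k-x^\circ_k)$ with $a^r_k>0$. Suppose that the forms $q_r(\xi,\zeta)=\sum_ka^r_k\xi_k\zeta_k$ on single-population circulations are not proportional.

Then there are no weights $\lambda_1,\lambda_2>0$ and no $I\in\mathcal A$ such that
$$\sum_r\lambda_r\langle c^r(J),\jmath^r-I^r\rangle\ge0\qquad\text{for all }J\in\mathcal A.$$
Indeed, insert $J=J^\circ+(\zeta,-\zeta)+s(\xi,0)$ with small $\zeta$ and $s$. The expression vanishes at $s=0$, so its derivative in $s$ must vanish there. Varying $\zeta$ gives $\lambda_1q_1=\lambda_2q_2$, a contradiction. A weighted potential would force the same identity, by symmetry of its Hessian. So these costs have no Minty point and no potential under any weighting, and in particular they are not monotone.

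Scenario 1 nevertheless covers them when $a^1$ and $a^2$ are close. Corollary 1(b) can allow much more. Consider three parallel edges $i,j,l$, where the forms are proportional only if $a^1$ and $a^2$ are. A basic circulation with both parts nonzero is, up to relabeling, $d^1=s(\mathbf e_i-\mathbf e_j)$ and $d^2=s'(\mathbf e_i-\mathbf e_l)$. The test becomes
$$(a^1_i+a^2_i)^2<4(a^1_i+a^1_j)(a^2_i+a^2_l).$$
It holds for all slopes in $[1,7)$, because $(\alpha-\beta)^2<4(\alpha+\beta+1)$ for $\alpha,\beta$ in that interval.

### C. Scenario 3: The Split Between Populations May Oscillate

Theorem 2(i) cannot be strengthened to convergence of $J(t)$ for every toll vector. Take three populations with unit inflows. Population 1 uses parallel edges 1 and 2, with costs $x_1+1$ and $x_2$. Then $p=x_1$ satisfies $\dot p=-2p^2(1-p)$ and tends to zero.

Populations 2 and 3 use another parallel pair, edges 3 and 4. Both pay $x_4$ on edge 4. On edge 3 they pay $x_3+\phi(p)$ and $x_3-\phi(p)$, respectively, where
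$$\phi(p)=2\delta\,p(1-p)\cos(\log p),\qquad\phi(0)=0.$$
This function has Lipschitz constant $O(\delta)$. So Corollary 1(a) applies with $c(x)=x$ for small $\delta>0$.

Start populations 2 and 3 from even splits. Then $x_3=x_4=1$ for all time, while
$$\frac d{dt}\log\frac{\jmath^2_3}{\jmath^2_4}=-\phi(p)=\frac d{dt}\big(\delta\sin\log p\big).$$
The load converges, but $\jmath^2$ does not.

## V. Conclusion

Monotonicity is not needed along exchanges of routes, because entropic projection removes them from the Lyapunov estimate. For a strongly monotone common cost with population-specific Lipschitz terms, the HRF therefore reaches the equilibrium load up to the threshold at which that load can cease to be unique. On nearly parallel networks, the edge costs of Theorem 4 need no threshold.

All results here concern continuous time. We have not determined whether positivity of $\langle\Phi(x)-\Phi(x'),d\rangle$ for all nonzero irreducible $d$ with $Wd=x-x'$ is by itself sufficient for nonlinear costs. We also leave open whether Theorem 4 extends to arbitrary strictly increasing edge costs.

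## References

[1] T. Bakaryan, C. Aoun, R. de Lima Ribeiro, N. Hovakimyan, and D. Gomes, "Hessian Riemannian flow for multi-population Wardrop equilibrium," arXiv:2504.16028, 2025.

[2] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, 2004.

[3] D. A. Gomes and X. Yang, "The Hessian Riemannian flow and Newton's method for effective Hamiltonians and Mather measures," *ESAIM: M2AN*, vol. 54, 2020.

[4] P. Marcotte and L. Wynter, "A new look at the multiclass network equilibrium problem," *Transp. Sci.*, vol. 38, 2004.

[5] I. Milchtaich, "Topological conditions for uniqueness of equilibrium in networks," *Math. Oper. Res.*, vol. 30, 2005.

[6] U. Bhaskar, L. Fleischer, D. Hoy, and C.-C. Huang, "Equilibria of atomic flow games are not unique," in *Proc. SODA*, 2009.

[7] M. Klimm and P. Warode, "Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians," arXiv:1811.08354.

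[8] P. Mertikopoulos and M. Staudigl, "Stochastic mirror descent dynamics and their convergence in monotone variational inequalities," arXiv:1710.01551.

[9] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Math. Program.*, vol. 173, 2019.

[10] V. Sharma, "Small-gain Nash: Certified contraction to Nash equilibria in differentiable games," arXiv:2512.06791, 2025.

[11] H. Chen, J. Fan, and A. M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536, 2026.

[12] B. Gao and L. Pavel, "Continuous-time discounted mirror-descent dynamics in monotone concave games," arXiv:1912.03460.

[13] L. Cianfanelli and G. Como, "On stability of users equilibria in heterogeneous routing games," in *Proc. IEEE CDC*, 2019.

[14] L. Cianfanelli and G. Como, "On the stability of the logit dynamics in population games," arXiv:2307.03507.

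[15] P. T. Harker and J.-S. Pang, "Finite-dimensional variational inequality and nonlinear complementarity problems: A survey of theory, algorithms and applications," *Math. Program.*, vol. 48, 1990.

[16] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[17] M. J. Todd, "A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Oper. Res.*, vol. 38, 1990.

[18] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[19] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.

[20] B. P. Welford, "Note on a method for calculating corrected sums of squares and products," *Technometrics*, vol. 4, 1962.

[21] R. T. Rockafellar, "The elementary vectors of a subspace of $\mathbb R^N$," in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, 1969.

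[22] J. M. Danskin, "The theory of max-min, with applications," *SIAM J. Appl. Math.*, vol. 14, 1966.

[23] L. W. McKenzie, "Stability of equilibrium and the value of positive excess demand," *Econometrica*, vol. 28, 1960.

[24] G. M. Graf, "Asymptotic completeness for $N$-body short-range quantum systems: A new proof," *Commun. Math. Phys.*, vol. 132, 1990.
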